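\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Imax}{I_{\max}}

\title{Sample, Then Resample:\\ A Short Proof of the Ceiling on Certified Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Robertson and Koyejo, which limits how much $f$-mutual information can be certified from $N$ samples without assumptions on their distribution. Following the sample--resample method of distribution-free inference, we compare the true law with the empirical law of a larger sample. The likelihood ratio that defines the information of this empirical law is bounded, so the ceiling follows from the definition of convexity. The proof covers every $f$ in the original statement, does not require the estimator to be type-based, and lowers the failure probability from $\delta+1/k$ to $\delta+1/(4k)$. It also avoids two steps of the published argument that fail in the stated generality.
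\end{abstract}

\section{Introduction}

An overseer collects $N$ pairs of reports and wants to reward the information they share. How much of that information can it vouch for, if it knows nothing about how the reports were produced? \citet[Theorem~3.3]{rk} give a ceiling. With probability at least $1-\delta-1/k$, a $(1-\delta)$ lower confidence bound is no larger than the $f$-mutual information between two identical copies of a uniform variable on $2kN^2$ symbols.

Their argument, like that of \citet{ms} for Shannon entropy, builds a surrogate distribution by hand. It sorts the atoms, keeps the heavy ones, and flattens the tail onto a small support. One must then show that the surrogate produces similar contingency tables, and bound its information by maximizing over distributions of a given support size. For joint laws and general $f$, both tasks cause trouble.

We let the distribution supply its own surrogate: draw a pool of $M$ pairs and sample from the pool. Until a position in the pool is used twice, the result is exactly a sample from the true law. Every positive probability in the pool is at least $1/M$, and this fact alone bounds its information.

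\textbf{Our Results.} Theorem~\ref{thm:main} contains the theorem of Robertson and Koyejo at full strength.
\begin{enumerate}
\item \textbf{An elementary proof.} We use one convexity inequality, two conditionings, and a union bound. There is no sorting, optimization or case analysis, and no outside theorem is invoked.
\item \textbf{A stronger statement at no extra cost.} The estimator may read the whole sample, including its labels, and the term $1/k$ becomes $1/(4k)$.
\end{enumerate}

\textbf{Roadmap.} Section~\ref{sec:related} credits the ideas we use. Section~\ref{sec:framework} states the theorem, and Section~\ref{sec:discussion} compares the two surrogates. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:examples} gives counterexamples to the two earlier steps.

\section{Background and Related Work}
\label{sec:related}

\textbf{Limits on Measuring Information.} \citet[Theorem~4.1]{ms} prove the ceiling $\log(2kN^2)$ for type-based lower bounds on Shannon entropy, when $N\ge50$ and $k\ge2$, and apply it to mutual information. \citet{rk} adapt their construction to $f$-mutual information. They add a maximum-information lemma, argued through Lagrange multipliers, three cases, and a boundary analysis. We know of no other argument for the general theorem. Table~\ref{tab:compare} sets these two beside ours.

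\textbf{Distribution-Free Inference.} Our probabilistic step is the known \emph{sample--resample} construction; see \citet{barber} and \citet[Chapter~4]{abb}. It rests on the classical comparison of sampling with and without replacement \citep{freedman}. The closest use is by \citet[Theorem~4]{mlb}. They show in this way that a distribution-free lower bound on the risk of a model class rarely exceeds the minimum empirical risk on a much larger sample. We run the same argument with information in place of risk.

\textbf{Bounds on $f$-Divergences.} Bounding the mean of a convex function by its chord is the Edmundson--Madansky inequality \citep{madansky}. Its application to $f$-divergences with a bounded likelihood ratio is also known; see \citet[Corollary~2]{binette}. Bounds in terms of support size are more delicate. \citet[Section~II-C]{wg} record a condition on $f$, due to Zv\'arov\'a, under which the uniform law maximizes $I_f(X;X)$. They also observe that no finite bound exists when $f$ grows faster than quadratically.

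\begin{table}[t]
\centering
\caption{Arguments for the ceiling at $M=2kN^2$.}
\label{tab:compare}
\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Argument} & \textbf{Quantity} & \textbf{Estimator} & \textbf{Surrogate} & \textbf{Failure probability}\\
\midrule
\citet{ms} & Entropy & Type-based & Flattened tail & $\delta+1.01/k$\\
\citet{rk} & $I_f$ & Type-based & Flattened tail & $\delta+1/k$\\
This paper & $I_f$ & Arbitrary & Empirical law & $\delta+1/(4k)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{What is new here?} Neither resampling nor the chord inequality is ours. Our contribution is to notice that they fit together: applied to the empirical law of $M$ pairs, the chord gives exactly the required ceiling, for every convex $f$. We prove both steps from the definitions.

\section{Theoretical Framework}
\label{sec:framework}

\subsection{Information and Its Certification}

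Reports take values in finite or countable sets $\mathcal X$ and $\mathcal Y$. A law $P$ on $\mathcal X\times\mathcal Y$ has marginals $P_X$ and $P_Y$, and $S\sim P^N$ denotes $N$ independent draws from $P$.

\begin{definition}[$f$-Mutual Information]
Fix a convex function $f:[0,\infty)\to\mathbb R$ with $f(1)=0$. For $(X,Y)\sim P$, set
\[
I_f(P)=I_f(X;Y):=\sum_{x,y}P_X(x)P_Y(y)\,f\!\left(\frac{P(x,y)}{P_X(x)P_Y(y)}\right),
\]
where the sum runs over the pairs with $P_X(x)P_Y(y)>0$.
\end{definition}

\begin{definition}[Distribution-Free Lower Bound]
A function $B:(\mathcal X\times\mathcal Y)^N\to\mathbb R$ is a \emph{distribution-free $(1-\delta)$ lower bound} on $I_f$ if
\begin{equation}
\label{eq:valid}
\Pr_{S\sim Q^N}\bigl[B(S)>I_f(Q)\bigr]\le\delta
\qquad\text{for every law $Q$ on $\mathcal X\times\mathcal Y$.}
\end{equation}
\end{definition}

\paragraph{Type-Based Estimators.} The \emph{type} $\mathcal T(S)$ of a sample is its table of counts, up to relabeling the rows and the columns. Robertson and Koyejo consider estimators $S\mapsto B(\mathcal T(S),\delta)$, which are a special case of our definition. They also ask that $f$ be nowhere constant, which we do not need.

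\subsection{Statistical Limits for Certification}

For a positive integer $M$, define the ceiling
\[
\Imax(M):=\frac1M\,f(M)+\Bigl(1-\frac1M\Bigr)f(0).
\]
This is the height at $t=1$ of the chord of $f$ over $[0,M]$. It equals $\log M$ for Shannon information, $f(t)=t\log t$, and $1-1/M$ for total variation, $f(t)=\frac12|t-1|$.

\begin{theorem}[Certification Ceiling]
\label{thm:main}
Let $M\ge N\ge1$ be integers, and let $B$ be a distribution-free $(1-\delta)$ lower bound on $I_f$ from $N$ samples. For every law $P$,
\[
\Pr_{S\sim P^N}\bigl[B(S)>\Imax(M)\bigr]\le\delta+\frac{N(N-1)}{2M}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Draw $M$ pairs from $P$, then draw $N$ of them with replacement. For a fixed pool, the estimator faces a law with information at most $\Imax(M)$ (Lemma~\ref{lem:chord}), so it exceeds the ceiling with probability at most $\delta$. For fixed distinct positions in the pool, it faces a sample from $P$. The extra term bounds the chance that a position repeats. Appendix~\ref{app:proofs} has the full proof.
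\end{proof}

\paragraph{Recovering the Original Statement.} Given integers $k\ge1$ and $N\ge2$, take $M=2kN^2$. Then $N(N-1)/(2M)<1/(4k)$, so
\[
\Pr_{S\sim P^N}\bigl[B(S)\le\Imax(2kN^2)\bigr]\;\ge\;1-\delta-\frac1{4k}\;\ge\;1-\delta-\frac1k .
\]
For type-based $B$, this is Theorem~3.3 of \citet{rk}.

\section{Discussion}
\label{sec:discussion}

The choice of surrogate accounts for the whole simplification. Flattening the tail controls the \emph{number} of atoms, which for general $f$ does not bound the information. Resampling controls the \emph{smallest} atom, which does. Flattening also changes which pairs share a row or a column, and even a type-based estimator can see this. Resampling at distinct positions reproduces the law of the entire sample, so types never enter. The examples in Appendix~\ref{app:examples} show that both obstacles occur. They affect only the earlier argument, since Theorem~\ref{thm:main} confirms its conclusion.

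\subsection{Limitations and Future Directions}

\textbf{Attainability.} The theorem is an upper limit. We do not claim that some estimator reaches the ceiling for a given $f$, or that the constant $1/4$ is optimal.

\textbf{Restricted Models.} Like the earlier arguments, ours applies the guarantee \eqref{eq:valid} to finitely supported laws. It says nothing about estimators that are valid only within a model excluding such laws.

\section{Conclusions}

A distribution-free estimator must remain valid on the empirical law of any $M$ pairs, and such a law carries information at most $\Imax(M)$. When the pairs are drawn from $P$ and $M$ is much larger than $N^2$, a sample of size $N$ from this law is almost a sample from $P$. These two facts give the certification ceiling for every $f$ at once.

\appendix

\section{Proofs}
\label{app:proofs}

We first bound the information in a pool.

\begin{lemma}
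\label{lem:chord}
Let $z_1,\dots,z_M\in\mathcal X\times\mathcal Y$, with repeats allowed, and let $Q(z)=\#\{j:z_j=z\}/M$ be their empirical law. Then $I_f(Q)\le\Imax(M)$.
\end{lemma}

\begin{proof}
Draw $x\sim Q_X$ and $y\sim Q_Y$ independently, and put $R=Q(x,y)/\bigl(Q_X(x)Q_Y(y)\bigr)$. Then $\mathbb E R=\sum_{x,y}Q(x,y)=1$. Since $Q(x,y)\le Q_X(x)$ and $Q_Y(y)\ge1/M$, we have $0\le R\le M$. By convexity,
\[
I_f(Q)=\mathbb E f(R)\le\mathbb E\Bigl[\frac RM\,f(M)+\Bigl(1-\frac RM\Bigr)f(0)\Bigr]=\Imax(M).\qedhere
\]
\end{proof}

\begin{restated}[Certification Ceiling]
Let $M\ge N\ge1$ be integers, and let $B$ be a distribution-free $(1-\delta)$ lower bound on $I_f$ from $N$ samples. For every law $P$,
\[
\Pr_{S\sim P^N}\bigl[B(S)>\Imax(M)\bigr]\le\delta+\frac{N(N-1)}{2M}.
\]
\end{restated}

\begin{proof}
Call the left side $p$. Draw a pool $Z_1,\dots,Z_M$ from $P$ and positions $J_1,\dots,J_N$ uniformly from $\{1,\dots,M\}$, all independently. Let $\widetilde S=(Z_{J_1},\dots,Z_{J_N})$, and let $E$ be the event $B(\widetilde S)>\Imax(M)$.

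Given the pool, $\widetilde S$ has law $Q^N$, where $Q$ is the empirical law of the pool. By Lemma~\ref{lem:chord}, $E$ implies $B(\widetilde S)>I_f(Q)$, which by \eqref{eq:valid} has conditional probability at most $\delta$. Hence $\Pr[E]\le\delta$.

Given any distinct values of the positions, $\widetilde S$ has law $P^N$, so $E$ has conditional probability $p$. By a union bound, the probability $\varepsilon$ that some two positions coincide is at most $\binom N2/M$. Therefore
\[
\delta\;\ge\;\Pr[E]\;\ge\;(1-\varepsilon)\,p\;\ge\;p-\frac{N(N-1)}{2M}.\qedhere
\]
\end{proof}

\section{Two Obstacles to Flattening the Tail}
\label{app:examples}

These examples concern Appendix~F.2 of \citet{rk}. Our proof does not use them.

\paragraph{Support Size Does Not Bound Information.} The lemma there asserts that a law supported on a diagonal of size $M$ has information at most $\Imax(M)$. This holds for Shannon information and total variation, but not for every admissible $f$. Take $f(t)=t^3-1$, and let $X=Y$ take two values with probabilities $a$ and $1-a$. Then
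\[
I_f(X;Y)=\frac1a+\frac1{1-a}-1,\qquad\text{whereas}\qquad \Imax(2)=3.
\]
The information exceeds $3$ whenever $a\ne\frac12$, and it is unbounded as $a\to0$. This is an instance of the observation of \citet{wg} cited above.

\paragraph{Absence of Repeats Does Not Determine the Type.} The argument there lists the atoms $z_1,z_2,\dots$ of $P$ by nonincreasing mass and sets $K=kN^2$. The surrogate keeps the first $K$ masses and spreads the rest evenly over $z_{K+1},\dots,z_{2K}$. Coupled samples from the two laws are then said to have the same type whenever neither repeats an atom beyond $z_K$.

Let $N\ge2$, and let $P$ be uniform on $z_1,\dots,z_L$, where $z_i=(0,i)$ for $i\le2K$ and $z_i=(i,i)$ for $2K<i\le L$. A sample from the surrogate always occupies one row. It has no repeat beyond $z_K$ with probability at least $1-\binom N2/K>\frac12$. A sample from $P$ occupies $N$ different rows, and so has no repeat at all, with probability tending to $1$ as $L\to\infty$. For large $L$, every coupling therefore gives positive probability to outcomes where neither sample has such a repeat and yet their types differ.

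\end{document}
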